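# The Price of Logical Inference from Obliviously Learned Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what it costs to reason about concepts that were PAC learned in isolation from one another. Kearns (1992) showed how to detect inclusions between such concepts in classes closed under intersection, and found no method for assertions as simple as $f_1\wedge f_2\Rightarrow f_3$. For every concept class and every propositional formula we define a combinatorial quantity $W(m)$, the *witness number*, and prove two characterizations. With a sample size nearly linear in $1/\epsilon$, the smallest representation of any kind that supports the formula has size about $W(1/\epsilon)$. If the formula must be checked by comparing hypotheses, the number of examples needed is about the least $m$ with $W(m)\le\epsilon m$. It follows that every class of finite VC dimension supports every formula with polynomially less storage than a random sample. It also follows that Kearns's difficulty is inherent, even for rectangles in the plane, and that learning halfspaces in a way that preserves inclusions takes a number of examples exponential in the dimension.

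## Introduction and Motivation

Suppose that a learner is taught the concepts *bird*, *swimmer* and *waterfowl* on three separate occasions, and keeps a short and slightly inaccurate summary of each. We later ask whether every bird that swims is a waterfowl. Can it answer from the summaries alone, and what must they contain?

Kearns (1992) posed this problem in the Probably Approximately Correct (PAC) model (Valiant 1984). He required the runs of the learning algorithm to be *oblivious* of each other, their outputs to form a *closed system* that answers questions without further sampling, and these outputs to be *succinct*. He proved that two hypotheses per run suffice for testing inclusions in any class of finite VC dimension that is closed under intersection or under union. His larger aim was exact inference from approximate predicates. Here he found no way to treat the formula $(\wedge_i f_i)\Rightarrow f_j$, and he expected that different representations would support different assertions.

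We address the problem for all classes and all formulae at once. The answer depends on the tuples of concepts for which the formula has exactly one counterexample among $m$ points. The witness number $W(m)$ is the number of points that each concept must remember so that, in every such tuple, some member remembers the counterexample. Our results are of three kinds. In the first two we ignore logarithms, and factors polynomial in the arity of the formula and in the primal and dual VC dimensions.

1. **Storage.** Representations of size $W(1/\epsilon)$ suffice, and can be learned from about $1/\epsilon$ examples. Conversely, any algorithm using $t/\epsilon$ examples needs size $W(1/\epsilon)/t$. The converse assumes nothing about the form of the representations or of the test.

2. **Examples.** If assertions are tested by comparing upper and lower hypotheses, as in Kearns's method, the sample complexity is the least $m$ for which $W(m)/m$ falls to $\epsilon$.

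3. **Particular classes.** Every class of finite VC dimension has $W(m)=O(m^{1-c})$ for some $c>0$, whatever the formula. For boxes in $k$ dimensions, the formula that Kearns left open, with $k$ premises, requires storage $\tilde\Theta(\epsilon^{-(1-1/k)})$ however many examples are available. With two premises it takes $n^{\Omega(\log(1/\epsilon))}$ examples to test by comparison for monotone conjunctions. Plain inclusion takes $\epsilon^{-\Omega(n)}$ examples to test by comparison for halfspaces in $\mathbb R^n$.

Kearns's paper is the closest published work we know. For the formula $f_1\equiv f_2$, the witness number is the optimal out-degree of the one-inclusion graph (Haussler, Littlestone and Warmuth 1994), so our second result extends their theory from prediction to inference. Work on replicability (Impagliazzo et al. 2022; Hopkins, Impagliazzo and Ye 2025) asks independent runs on the *same* target to agree, usually with shared random bits. Our runs have different targets and share nothing. Other borrowed ideas are credited where they are used.

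The paper is arranged as follows. We first define the model and the witness number. We then prove the storage lower bound, explain the idea of the matching algorithm, and analyze it. After this we characterize the multiple hypothesis method and apply both characterizations to specific classes. We end with a connection to locally decodable codes.

## The PAC Learning Model

Let $\mathcal F$ be a class of concepts over $X$, regarded either as sets or as Boolean functions. A learning algorithm receives examples $(x,f(x))$ of a target $f\in\mathcal F$, with the points $x$ drawn independently from an unknown distribution $\mathcal D$. A hypothesis is *$\epsilon$-good* if it differs from $f$ on a set of weight at most $\epsilon$.

Let $d\ge1$ bound the VC dimension of $\mathcal F$. Let $d^*\ge 1$ bound the VC dimension of the dual class, in which points and concepts exchange roles. We may always take $d^*<2^{d+1}$, and we may take $d^*=n$ if $X=\{0,1\}^n$. By Sauer's lemma, $u$ points have at most $(u+1)^d$ labelings by $\mathcal F$, and $N$ concepts divide $X$ into at most $(N+1)^{d^*}$ cells.

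The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the parameters, including reciprocals of failure probabilities. We assume that all the functions we define are measurable, which is automatic for countable $X$. We count examples and storage but not computation time.

We use two standard facts. First, after $\tilde O(d/\eta)$ examples, every consistent concept in $\mathcal F$ is $\eta$-good with high probability (Blumer et al. 1989). Second, from $\tilde O(d/\eta)$ examples, boosting produces with high probability an $\eta$-good hypothesis that is described by $\tilde O(d)$ of those examples (Freund 1995). We call this a *compressed hypothesis*.

## PAC Learning with Assertion Testing

Fix a formula $\phi:\{0,1\}^q\to\{0,1\}$ with $q\ge2$. For $\mathbf f=(f_1,\dots,f_q)\in\mathcal F^q$, the set of *counterexamples* is
$$V(\mathbf f)=\{x\in X:\phi(f_1(x),\dots,f_q(x))=0\}.$$
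Inclusion testing is the case of the formula $f_1\Rightarrow f_2$.

A *representation of size $s$* is a sequence of at most $s$ items, each of which is a bit or one of the training examples. This way of counting, which makes sense over infinite domains, is that of (Kane et al. 2019).

**Definition 1** *Let $0<\epsilon,\delta<\frac12$. An* oblivious system *for $\mathcal F$ and $\phi$ consists of an algorithm $L$ and a test. The algorithm draws $M$ examples and outputs a representation of size $s\geq 1$, which determines a hypothesis. For every $\mathcal D$ and $\mathbf f$, if $r_1,\dots,r_q$ come from independent runs of $L$ on $f_1,\dots,f_q$, then with probability at least $1-\delta$:*

- *(Learning) each hypothesis is $\epsilon$-good for its target, and*
- *(Inference) the test, given only $r_1,\dots,r_q$, accepts if $\mathcal D[V(\mathbf f)]=0$ and rejects if $\mathcal D[V(\mathbf f)]\ge\epsilon$.*

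The trivial solution stores a random sample of about $1/\epsilon$ points along with an accurate hypothesis. Succinctness asks for substantially less. In all lower bounds we assume $\delta\le\frac18$.

Definition 1 accepts an assertion whose counterexamples have weight zero. Kearns demands acceptance only when $V(\mathbf f)$ is empty, and we call this weaker demand *Kearns's convention*. (His gap is also $2\epsilon$ rather than $\epsilon$, which affects only constants.) Our algorithms meet both demands. The next section explains when our lower bounds apply to both.

## The Witness Number

**Definition 2** *Let $T\subseteq X$ be finite. A tuple $\mathbf f$ is a* near miss *at $x\in T$ if $V(\mathbf f)\cap T=\{x\}$. A* witness assignment *on $T$ gives each $f\in\mathcal F$ a set $G(f)\subseteq T$, depending only on the restriction $f|_T$, such that*
$$x\in G(f_1)\cup\dots\cup G(f_q)\quad\text{whenever }\mathbf f\text{ is a near miss at }x.$$
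*Let $W(T)$ be the least value of $\max_f|G(f)|$ over all witness assignments. The* witness number *$W(m)$ is the maximum of $W(T)$ over $|T|\le m$.*

For each finite $T$ we fix an optimal assignment $G_T$.

As an example, consider inclusion in a class closed under intersection. Let $G(f)$ consist of those $x\in f\cap T$ for which $(f\cap T)-\{x\}$ is the restriction of some concept. If $(f_1,f_2)$ is a near miss at $x$, then $f_1\cap f_2$ shows that $x\in G(f_1)$. Taking intersections shows that $G(f)$ is shattered. Hence $W(m)\le d$ for all $m$, which accounts for the succinctness of Kearns's algorithm.

**Lemma 1**

*(a) Suppose that the numbers $w(f,x)\ge0$ depend only on $f|_T$ and $x\in T$, and that $\sum_jw(f_j,x)\ge1$ for every near miss $\mathbf f$ at $x$. Then $W(T)\le q\max_f\sum_xw(f,x)$.*

*(b) $W(m+m')\le W(m)+W(m')$ for all positive integers $m,m'$.*

*(c) Let $\mu_1,\dots,\mu_q$ be distributions on $\mathcal F$. Suppose that for every $x\in T$ there is a measure of total mass at least $\gamma$ on the near misses at $x$, whose $j$th marginal is at most $\mu_j$ for each $j$. Then $W(T)\ge\gamma|T|/q$.*

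**Proof:** For (a), take $G(f)=\{x:w(f,x)\ge1/q\}$. For (b), split $T$ into two parts and unite their assignments; a near miss at $x$ is also a near miss on the part containing $x$. For (c), every $x$ satisfies $\gamma\le\sum_j\mu_j[\{f:x\in G_T(f)\}]$. Summing over $x$ gives $\gamma|T|\le qW(T)$. ■(Lemma 1)

Call a near miss at $x$ *repairable* if some $\mathbf f'\in\mathcal F^q$ with $V(\mathbf f')=\emptyset$ agrees with it on $T-\{x\}$. Our lower bounds invoke acceptance only for a near miss at $x$ under a distribution supported on $T-\{x\}$. Under such a distribution, $\mathbf f$ and $\mathbf f'$ generate identical examples. Thus *all our lower bounds hold under Kearns's convention if only repairable near misses are counted*. Lemma 1 also holds for this version of $W$, with the same proof.

## Small Representations Do Not Suffice

A representation need not store any counterexample. It might store checksums that become informative only when combined with those of other runs. Our first theorem shows that such devices cannot save much unless the sample is large.

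**Theorem 2** *If $\mathcal F$ and $\phi$ have an oblivious system of size $s$ that uses $M\le t/\epsilon$ examples, where $t\ge1$, then*
$$W(1/\epsilon)=O\big(q\,s\,t\,\log(1/\epsilon)\log^3(qt)\big).$$

The idea is to raise the weight of a counterexample gradually from $0$ to $\epsilon$. The verdict changes along the way, so some run must be sensitive to that weight. A short output can be sensitive to the weights of only a few points, and these points form a witness assignment.

**Proof:** We use the Hellinger distance $\mathrm{He}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It is a metric and is at least the total variation distance. Its square is convex, is subadditive over product distributions, and is at most $\min(2,\mathrm{KL}(P\|Q))$. Information is measured in nats.

Let $m=\lfloor 1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. By Lemma 1(b) it suffices to bound $W(T)$ for $1\le|T|\le m$. Fix $x_0\in T$ and put $T'=T-\{x_0\}$. Let $\Lambda=32(t+\ln q)$. Choose a positive integer $p=O(\log(qt))$ so large that $K=\lceil3p\sqrt\Lambda\rceil$ satisfies
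$$64qK^2\le e^{p-1}.\tag{1}$$
Then $K^2=O(t\log^3(qt))$. Define levels $\lambda_k=\Lambda k^2/K^2$ for $0\le k\le K$.

Given $a\in\{0,\dots,K\}^{T'}$, assign intensity $\lambda_{a_x}$ to each $x\in T'$ and intensity $m\Lambda$ to $x_0$. Let $\mathcal D_a$ be the distribution proportional to these intensities.

We simulate a run on $f$ as follows. Take $N_x$ copies of each $x\in T$, where the $N_x$ are independent Poisson variables with the given intensities. Put the copies in random order and give $L$ the first $M$, labeled by $f$. If there are fewer than $M$, output the empty representation. Let $P_{f,a}$ be the distribution of the output $r$.

The total intensity is at least $m\Lambda\ge2M$. By the Chernoff bound, there are too few copies with probability at most $e^{-\Lambda/8}\le1/(8q)$. Conditioned on their number, the ordered copies are independent draws from $\mathcal D_a$. So $P_{f,a}$ is within variation distance $1/(8q)$ of a true run under $\mathcal D_a$.

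Write $I(f,a,x)$ for the mutual information between $N_x$ and $r$. For fixed $f$ the output has at most $(m+3)^s$ values. Since the counts are independent,
$$\sum_{x\in T'}I(f,a,x)\le s\ln(m+3).\tag{2}$$

Fix $x\in T'$, and let $a[k]$ be $a$ with coordinate $x$ set to $k$. The following comparison of distance with information is in the style of (Bar-Yossef et al. 2004; Braverman et al. 2016).

**Lemma 3** *For $1\le k\le K$,*
$$\mathrm{He}^2(P_{f,a[k-1]},P_{f,a[k]})\le e\cdot I(f,a[k],x)+2e^{1-p}.$$

**Proof:** Let $Q_i$ be the distribution of $r$ given $N_x=i$. It does not depend on $k$. Let $\mu$ and $\mu'$ be the Poisson distributions with means $\lambda=\lambda_k$ and $\lambda_{k-1}=(1-u)\lambda$. Their ratio is $\psi(i)=\mu'(i)/\mu(i)=e^{u\lambda}(1-u)^i$.

By convexity, the left side is at most $\sum_i\mu'(i)\,\mathrm{He}^2(Q_i,P_{f,a[k]})$. The terms with $\psi(i)\le e$ contribute at most
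$$e\sum_i\mu(i)\,\mathrm{KL}(Q_i\|P_{f,a[k]})=e\cdot I(f,a[k],x).$$
The other terms contribute at most $2\mu'[\psi>e]$. Now $u\sqrt\lambda\le2(\sqrt{\lambda_k}-\sqrt{\lambda_{k-1}})\le2/(3p)$, and $(1-u)^p\le1-pu+p^2u^2/2$. Therefore
$$\ln\mathbf E_{\mu'}[\psi^p]=pu\lambda+(1-u)\lambda\big((1-u)^p-1\big)\le\lambda u^2\Big(p+\frac{p^2}{2}\Big)\le1.$$
Markov's inequality gives $\mu'[\psi>e]\le e^{1-p}$. ■(Lemma 3)

Let $\mathbf f$ be a near miss at $x$. Its counterexamples have weight $0$ under $\mathcal D_{a[0]}$, and weight at least $\Lambda/(2m\Lambda)\ge\epsilon$ under $\mathcal D_{a[K]}$. On true runs, the acceptance probabilities in these two cases differ by at least $\frac12$. The product distributions $\prod_jP_{f_j,a[0]}$ and $\prod_jP_{f_j,a[K]}$ are therefore at Hellinger distance at least $\frac12-\frac18-\frac18=\frac14$. The triangle inequality, the Cauchy–Schwarz inequality and subadditivity give
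$$\frac1K\sum_{k=1}^K\sum_{j=1}^q\mathrm{He}^2(P_{f_j,a[k-1]},P_{f_j,a[k]})\ge\frac1{16K^2}.$$
Apply Lemma 3 to each term. By (1), the additive errors total at most $1/(32K^2)$. Averaging over a uniform $a\in\{1,\dots,K\}^{T'}$, we find that the weights
$$w(f,x)=32eK^2\,\mathbf E_a[I(f,a,x)]$$
satisfy $\sum_jw(f_j,x)\ge1$. Set $w(f,x_0)=1/q$. By (2) and Lemma 1(a),
$$W(T)\le1+32e\,qK^2s\ln(m+3).$$
■(Theorem 2)

When the near misses can be formed from few concepts, no sample size helps. The argument is the usual counting bound for simultaneous messages (Babai et al. 2003).

**Theorem 4** *Let $|T|=m\le1/\epsilon$, and suppose that $\mathcal G_1\times\dots\times\mathcal G_q\subseteq\mathcal F^q$ contains a near miss at every point of $T$. Let $N=\sum_j|\mathcal G_j|$. Then every oblivious system has size*
$$s\ge\frac{m-1}{6N\log_2(m+3)}.$$

**Proof:** Fix $x_0\in T$. Let $Z$ be a uniformly random subset of $T-\{x_0\}$, and let $\mathcal D$ be uniform on $Z\cup\{x_0\}$. Run $L$ once for each pair $(j,f)$ with $f\in\mathcal G_j$. For each $x\ne x_0$, applying the test to a near miss at $x$ determines whether $x\in Z$ with probability at least $\frac34$. By Fano's inequality, the outputs carry at least $\frac16$ of a bit about each of these $m-1$ independent events. Their total entropy is at most $Ns\log_2(m+3)$ bits. ■(Theorem 4)

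## The Intuition Behind the Algorithm

Consider rectangles in the plane and the formula $f_1\wedge f_2\Rightarrow f_3$. Let $T$ be a square grid of $m$ points, let $f_1$ be a row and $f_2$ a column, and let $f_3$ miss the grid. The assertion holds under $\mathcal D$ exactly when the point where the row meets the column has weight zero. An accurate hypothesis does not record this, so one of the runs has to remember the point. The run on the row does not know which column it will be compared with, and so it remembers all $\sqrt m$ of its points.

In general, if all runs saw the same sample $T$ and it contained exactly one counterexample, then storing $G_T(f)$ would be enough. There are two obstacles. The first is that a sample may contain many counterexamples. We deal with this by trying samples of geometrically increasing sizes, as in (Valiant and Vazirani 1986).

The second obstacle is that the runs see different samples. However, the probability that run $j$ stores a counterexample depends only on the distribution of its own sample. We may therefore bound the *sum* of these probabilities as though the sample were shared. Independence then turns a large sum into a good chance that some run succeeds.

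## The Main Algorithm

We describe one trial, which has a constant probability of success. A sample is identified with its set of points when we write $G_S$.

**Main Algorithm:**

1. For each integer $i\ge0$ with $2^i\le1/\epsilon$, draw 15 samples of $2^i$ examples each.
2. From each such sample $S$, store the examples whose points lie in $G_S(f)$. This set is determined by the labels on $S$.
3. From fresh examples, compute and store a compressed hypothesis $h$ that is $\epsilon/(600q^2)$-good with probability at least $1-1/(20q)$.

The test rejects if $\phi(h_1(x),\dots,h_q(x))=0$ at some point $x$ stored in Step 2 of any of the $q$ runs. Otherwise it accepts.

**Theorem 5** *Every class $\mathcal F$ of VC dimension at most $d$ and every formula $\phi$ have an oblivious system that uses $\tilde O(q^2d/\epsilon)$ examples and has size $\tilde O(W(1/\epsilon)+d)$. Every oblivious system using this many examples has size $\tilde\Omega(W(1/\epsilon)/(q^3d))$.*

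**Proof:** The second statement follows from Theorem 2. For the first, the sample size and storage of one trial are clearly within the stated bounds.

The $q$ runs draw at most $30q/\epsilon$ points in Step 1, independently of the hypotheses. The probability that some hypothesis errs on one of these points is thus at most
$$\frac1{20}+q\cdot\frac{30q}{\epsilon}\cdot\frac{\epsilon}{600q^2}=\frac1{10}.$$
Outside this event, the test rejects exactly when a point stored in Step 2 lies in $V=V(\mathbf f)$. If $\mathcal D[V]=0$, almost surely none does.

Suppose that $v=\mathcal D[V]\ge\epsilon$. One of the sample sizes $k=2^i$ satisfies $\frac12<kv\le1$. In a sample $S$ of this size, exactly one draw lies in $V$ with probability
$$kv(1-v)^{k-1}\ge\frac1{2e}>\frac16.$$
In that case $\mathbf f$ is a near miss on $S$, so some $G_S(f_j)$ meets $V$. Hence the numbers $p_j=\mathbf{Pr}_S[G_S(f_j)\cap V\ne\emptyset]$ satisfy $\sum_jp_j\ge\frac16$. The samples actually drawn are independent. So the probability that no run stores a point of $V$ is at most
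$$\prod_j(1-p_j)^{15}\le e^{-15/6}<\frac1{10}.$$

A trial therefore gives the right verdict with probability at least $\frac45$. Let each run perform $O(\log(1/\delta))$ independent trials, and let the test take the majority of the verdicts on corresponding trials. Finally, let each run store one further compressed hypothesis that is $\epsilon$-good with probability $1-\delta/(2q)$. Both conditions of Definition 1 then hold with probability $1-\delta$. ■(Theorem 5)

The dependence on $1/\delta$ is polylogarithmic. We can thus test all $l^q$ instances of $\phi$ in a pool of $l$ concepts by using confidence $\delta/l^q$. In particular, we can reconstruct an entire hierarchy.

## The Price of the Multiple Hypothesis Method

The test above consults stored examples. Kearns's test has a further merit, which is that the hypotheses themselves obey the logic of the targets at every point of $X$. We now determine what this costs.

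A *bracket* is a pair of sets $h^s\subseteq h^g$, not necessarily in $\mathcal F$. We view it as a partial function $h$ that is 1 on $h^s$, is 0 outside $h^g$, and is undefined in between. An undefined value counts as $h(x)\ne f(x)$, and hence as an error. Brackets $h_1,\dots,h_q$ *conflict* if at some $x\in X$ they are all defined and their values falsify $\phi$. For inclusion, the absence of a conflict means $h_1^s\subseteq h_2^g$.

**Definition 3** *A* direct algorithm *for $\mathcal F$ and $\phi$ outputs a bracket. For every $\mathcal D$ and $\mathbf f$, with probability at least $1-\delta$ over independent runs on $f_1,\dots,f_q$, all the brackets are $\epsilon$-good and, if $\mathcal D[V(\mathbf f)]=0$, they do not conflict.*

If $\mathcal D[V(\mathbf f)]>q\epsilon$, then $\epsilon$-good brackets are all correct at some counterexample, and so they conflict. A direct algorithm therefore provides a test.

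The definition also covers Kearns's lists of $k$ hypotheses, in which an inclusion is accepted if it holds between some members of the two lists. The unanimous vote of a list of $\epsilon$-good hypotheses is a $k\epsilon$-good bracket, and accepted lists give brackets that do not conflict. Lower bounds for direct algorithms thus apply to lists, with $k\epsilon$ in place of $\epsilon$.

**Theorem 6** *Let $m$ be a positive integer.*

- *(Necessity) If $W(m)>2q\epsilon m+1$, every direct algorithm uses more than $m/(4q)$ examples.*
- *(Sufficiency) If $\max(W(m),1)\le\epsilon m/(16q)$, some direct algorithm uses $\tilde O(q^3d^2d^*m)$ examples.*

**Proof:** For necessity, suppose that $M\le m/(4q)$ examples suffice, and let $1\le|T|\le m$. Fix $x_0\in T$. Let $\mathcal D$ give weight $1/m$ to each other point of $T$, and the remaining weight to $x_0$. For $x\ne x_0$ put
$$w(f,x)=2\,\mathbf{Pr}[h\text{ is }\epsilon\text{-good and }h(x)\ne f(x)],$$
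where $h$ is the output of a run on $f$. Put $w(f,x_0)=1/q$. Then $\sum_xw(f,x)\le2\epsilon m+1/q$.

Let $\mathbf f$ be a near miss at $x\ne x_0$. Moving the weight of $x$ to $x_0$ gives a distribution under which $V(\mathbf f)$ has weight zero. This changes the joint distribution of the $qM$ examples by at most $qM/m\le\frac14$ in variation distance. Under $\mathcal D$, the brackets are therefore $\epsilon$-good and free of conflict with probability at least $1-\frac14-2\delta\ge\frac12$. In this event some $h_j(x)\ne f_j(x)$, since otherwise there is a conflict at $x$. Thus $\sum_jw(f_j,x)\ge1$, and Lemma 1(a) gives $W(T)\le2q\epsilon m+1$.

For sufficiency we combine a leave-one-out argument (Haussler, Littlestone and Warmuth 1994) with averaging and abstention (Freund, Mansour and Schapire 2004). What makes this work is that the witness condition is a linear inequality, and so survives averaging.

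A *block* consists of independent samples $U$ and $S$, of sizes $u$ and $m-1$. Let $\mathcal C_U\subseteq\mathcal F$ contain one fixed concept for each labeling of $U$ by $\mathcal F$, and let $f_U\in\mathcal C_U$ be the one that agrees with $f$. Choose $u=\tilde O(qdm)$ so that the expected error of $f_U$ is at most $1/(2qm)$ for every $f$.

The concepts in $\mathcal C_U$ divide $X$ into cells. Fix one point in each cell, write $\bar x$ for the point fixed in the cell of $x$, and let $\bar S=\{\bar y:y\in S\}$. For $x\in X$ and $b\in\{0,1\}$, say that the block *objects* to $(f,x,b)$ if either

- $f_U(x)\ne b$, or
- $\bar x\notin\bar S$ and $\bar x\in G_{\bar S\cup\{\bar x\}}(f_U)$.

A learner that has the labeled block can evaluate this for every $x$ and $b$. Let $\alpha(f,x,b)$ be the probability that a random block objects. It has two properties.

First, objections to correct labels are rare:
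$$\mathbf E_{x\sim\mathcal D}[\alpha(f,x,f(x))]\le\frac1{2qm}+\frac{W(m)}m\le\frac\epsilon{8q}.\tag{3}$$
To bound the second kind of objection, condition on $U$ and on the multiset of $m$ points formed by $S$ and $x$. Each of the $m$ positions is equally likely to be that of $x$, and at most $W(m)$ of them cause such an objection.

Second, if $\mathcal D[V(\mathbf f)]=0$ and $\phi(b_1,\dots,b_q)=0$, then for *every* $x\in X$,
$$\sum_j\alpha(f_j,x,b_j)\ge\frac12.\tag{4}$$
To see this, evaluate all $q$ terms on the same block. With probability at least $\frac12$, the sample $S$ misses $V(\mathbf f)$ and every $(f_j)_U$ agrees with $f_j$ on $S$. Suppose that this happens, and that there is no objection of the first kind. Then the tuple of concepts $(f_j)_U$ satisfies $\phi$ on $\bar S$ and falsifies it at $\bar x$. So $\bar x\notin\bar S$, and the tuple is a near miss at $\bar x$ on $\bar S\cup\{\bar x\}$. There is therefore an objection of the second kind for some $j$, which proves (4).

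The algorithm draws $R$ independent blocks and computes the fraction $\hat\alpha(f,x,b)$ that object. It sets $h(x)=b$ if $\hat\alpha(f,x,b)\le1/(4q)$, and leaves $h(x)$ undefined if neither label qualifies. Every block objects to at least one label, so at most one qualifies.

We need $\hat\alpha$ to be accurate for all pairs $(x,b)$ at once. On any $2R$ blocks, the objections to $(f,x,b)$ for a fixed $f$ are determined by $b$ and by the values at $x$ of at most $2R(u+1)^d$ concepts. They form at most $\Pi=2(2R(u+1)^d+1)^{d^*}$ patterns. By the inequality of (Vapnik and Chervonenkis 1971), for $R\ge 2/\theta^2$ the probability that some estimate is off by more than $\theta$ is at most $4\Pi e^{-\theta^2R/8}$. For $\theta=1/(8q)$, some $R=\tilde O(q^2dd^*)$ makes this at most $\delta/q$.

Assume that the estimates of all $q$ runs are this accurate. If the brackets conflicted at $x$ with values $b_1,\dots,b_q$, we would have $\sum_j\alpha(f_j,x,b_j)\le\frac38$. By (4) this is impossible when $\mathcal D[V(\mathbf f)]=0$. Moreover, $h_j(x)\ne f_j(x)$ implies $\alpha(f_j,x,f_j(x))>1/(8q)$. By (3) and Markov's inequality, such points have weight at most $\epsilon$. The number of examples is $R(u+m-1)=\tilde O(q^3d^2d^*m)$. ■(Theorem 6)

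The proof of necessity does not use the independence of the runs. It remains valid if they share their random bits and their sample points, provided that each sees only its own labels.

## Comments and Applications

Both costs are now determined by $W$, and it remains to estimate it. We will use the fact that the necessity condition of Theorem 6 holds whenever $W(m)\ge4q\epsilon m$ and $W(m)>2$.

A general upper bound comes from a theorem on range searching.

**Theorem 7** *(Chazelle and Welzl 1989; Haussler 1995) Let $C$ and $a>1$ be constants, and suppose that any $N\geq 1$ concepts of $\mathcal F$ divide $X$ into at most $CN^a$ cells. Then any $m$ points can be ordered so that every concept changes value between consecutive points only $O(m^{1-1/a})$ times.*

**Corollary 8** *For such a class, $W(m)=O(m^{1-1/a})$ for every formula. A single learning algorithm, using $\tilde O(q^2/\epsilon)$ examples and size $\tilde O(\epsilon^{-(1-1/a)})$, gives an oblivious system for every formula in $q$ variables. This applies to every class of finite VC dimension, with $a=\max(d^*,2)$ and constants depending on the class.*

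**Proof:** We may assume $|T|\ge2$. Order $T$ as in Theorem 7, and let $G(f)$ contain both points of each consecutive pair on which $f$ changes value. If $\mathbf f$ is a near miss at $x$, then $\phi$ holds at a neighbor of $x$, so some $f_j$ changes value between the two. Hence $x\in G(f_j)$. This assignment does not depend on $\phi$, and it can replace $G_T$ in the Main Algorithm. ■(Corollary 8)

The exponent cannot be improved, even for the formula that Kearns left open and the classes that he studied.

**Theorem 9** *Fix $k\ge2$. For axis-parallel boxes in $\mathbb R^k$ and the formula $f_1\wedge\dots\wedge f_k\Rightarrow f_{k+1}$, the least size of an oblivious system is $\tilde\Theta(\epsilon^{-(1-1/k)})$, with no restriction on the number of examples. The least number of examples for a direct algorithm is $\tilde\Theta(\epsilon^{-k})$. Both statements also hold under Kearns's convention.*

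**Proof:** Any $N$ boxes form $O(N^k)$ cells, so Corollary 8 and Theorem 6 give the upper bounds.

For the lower bounds let $T=\{1,\dots,\ell\}^k$. Given $x\in T$, let $f_j=\{y\in[1,\ell]^k:y_j=x_j\}$ for $j\le k$, and let $f_{k+1}$ be a fixed box that misses $T$. This is a near miss at $x$. It is repaired by replacing $f_{k+1}$ with $f_1\cap\dots\cap f_k$. Only $k\ell+1$ concepts are used, so Theorem 4 with $\ell=\lfloor\epsilon^{-1/k}\rfloor$ gives the size bound.

Next let $\mu_j$ be uniform on the concepts used in position $j$. Lemma 1(c) with $\gamma=1/\ell$ gives $W(\ell^k)\ge\ell^{k-1}/q$. For small $\epsilon$, Theorem 6 applies with $\ell=\lfloor1/(4q^2\epsilon)\rfloor$ and gives the sample bound. ■(Theorem 9)

Thus two rectangles per concept support $f_1\Rightarrow f_2$ in the plane, while $f_1\wedge f_2\Rightarrow f_3$ requires about $1/\sqrt\epsilon$ stored items in any representation. For Boolean classes the change is sharper.

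**Theorem 10** *Consider either monotone conjunctions with the formula $f_1\wedge f_2\Rightarrow f_3$, or 1-decision lists with the formula $f_1\Rightarrow f_2$, over $\{0,1\}^n$. If $k\ell\le n$, then $W(\ell^k)\ge(\ell/2)^k/3$. Consequently, for large $n$ and under either convention:*

- *For $2^{-\sqrt n}\le\epsilon\le\frac1{72}$, every direct algorithm needs $n^{\Omega(\log(1/\epsilon))}$ examples.*
- *For some $\epsilon=2^{-\Theta(\sqrt n\log n)}$, every oblivious system using $\epsilon^{-1-o(1)}$ examples has size at least $\epsilon^{-1+o(1)}$.*

**Proof:** Use $k$ groups of $\ell$ variables, and ignore the rest. Let $T$ consist of the $\ell^k$ assignments with exactly one 0 in each group. Write $c_A$ for the conjunction of the variables in $A$. If $A$ and $B$ partition the variables that equal 1 in $x\in T$, then $x$ is the only point of $T$ satisfying $c_A\wedge c_B$.

In the first case, let $c$ be the conjunction of all $k\ell$ variables, which is false on $T$. Then $(c_A,c_B,c)$ is a near miss at $x$, and is repaired by replacing $c$ with $c_{A\cup B}$. In the second case $(c_A,\neg c_B)$ is a near miss at $x$, and is repaired by replacing $c_A$ with the decision list $c_A\wedge\neg c_B$.

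Give each ordered partition $(A,B)$ mass $2^{-k\ell}$, for a total of $2^{-k}$. The marginals of $A$ and of $B$ are at most the uniform distribution on sets of variables. Lemma 1(c) now gives the bound on $W$.

Take $\ell=\lfloor\sqrt n\rfloor$. The first consequence is Theorem 6 with $k=\lfloor\log_2(1/(36\epsilon))\rfloor$. For the second, take $k=\ell$ and $\epsilon=\ell^{-k}$. Then $W(1/\epsilon)\ge\frac13\epsilon^{-1+1/\log_2\ell}$, and Theorem 2 applies. ■(Theorem 10)

In the second statement, every polynomial in $n$ is $\epsilon^{-o(1)}$. A learner with an ordinary PAC sample size therefore gains almost nothing over storing its whole sample. Since 1-decision lists are halfspaces, both statements also hold for inclusion among halfspaces over $\{0,1\}^n$.

Over the reals, inclusion has an exponential cost at constant accuracy. The shifts in the next proof are modeled on the construction of Ruzsa–Szemerédi graphs in (Fischer et al. 2002).

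**Theorem 11** *There are absolute constants $c,c'>0$ with the following property. For halfspaces in $\mathbb R^n$ with $n\ge4$, and the formula $f_1\Rightarrow f_2$,*
$$W(m)\ge c\,m^{1-2/(n-1)}\quad\text{for all integers }m\ge1.$$
*For $\epsilon$ below an absolute constant, every direct algorithm needs $(c'/\epsilon)^{(n-1)/2}$ examples. The same bounds hold under Kearns's convention for intersections of two halfspaces.*

**Proof:** Let $\sigma=m^{-1/(n-1)}$ and $\rho=\sigma^2/2\le\frac12$. By comparing volumes, a maximal $\sigma$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $m$ points. Lift $m$ of them to the upper unit hemisphere in $\mathbb R^n$, which does not decrease distances. This gives a set $T$ of unit vectors with $x\cdot y\le1-\rho$ for distinct $x,y\in T$.

Write $H_{z,\theta}=\{y:z\cdot y\ge\theta\}$. Let $\mu_1=\mu_2$ be the distribution of $H_{z,\theta}$ when $(z,\theta)$ has the standard Gaussian density $g$ on $\mathbb R^{n+1}$. For $x\in T$ define
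$$E_x=\{(z,\theta):|z\cdot x|\le1,\ 0\le z\cdot x-\theta<\rho\}.$$
This set has Gaussian measure $\Omega(\rho)$. For $(z,\theta)\in E_x$, let $z'=z-x$ and $\theta'=\theta-1+\rho$. Then
$$z'\cdot y-\theta'=(z\cdot y-\theta)+(1-\rho-x\cdot y).$$
The last term is nonnegative for $y\in T-\{x\}$, and equals $-\rho$ for $y=x$. So $(H_{z,\theta},H_{z',\theta'})$ is a near miss at $x$. On $E_x$ we have $|\theta|\le\frac32$, and therefore
$$\frac{g(z',\theta')}{g(z,\theta)}=\exp\Big(z\cdot x+(1-\rho)\theta-\frac{1+(1-\rho)^2}2\Big)\ge e^{-4}.$$
The measure with density $e^{-4}g$ on $E_x$ thus has both of the marginals required by Lemma 1(c). Hence $W(m)=\Omega(\rho m)$, which is the first claim.

The sample bound is Theorem 6 with $m=\lfloor(c/(8\epsilon))^{(n-1)/2}\rfloor$. Among intersections of two halfspaces, each near miss is repaired by replacing $f_1$ with $f_1\cap f_2$. ■(Theorem 11)

For fixed $n$, Corollary 8 applies to halfspaces with $a=n$, and Theorem 6 then gives a direct algorithm using $\tilde O(\epsilon^{-n})$ examples. The sample complexity of learning halfspaces while preserving inclusions is therefore $\epsilon^{-\Theta(n)}$. Ordinary PAC learning needs only $\tilde O(n/\epsilon)$.

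## Other Results and Conclusion

For parity assertions, the witness number measures a familiar object. A *$(q,\gamma)$-code* of dimension $k$ and length $N$ is a sequence of $N$ vectors in $\mathbb F_2^k$ with the following property: for each unit vector, there are at least $\gamma N$ disjoint sets of at most $q$ positions whose vectors sum to it. This is the standard normal form of a binary linear locally decodable code with $q$ queries (see Katz and Trevisan 2000).

**Theorem 12** *Let $\phi$ assert that $f_1\oplus\dots\oplus f_q=0$. A $(q,\gamma)$-code of dimension $k$ and length $N$ yields a class of at most $N+1$ concepts with $W(k)\ge\gamma k/2$. Conversely, a class of at most $N$ concepts with $W(m)\ge\gamma m$ yields a $(q,\gamma/(4q^2))$-code of dimension at least $\gamma m/(2q)$ and length at most $2N$.*

**Proof:** Regard the vectors of the code, together with the zero vector, as concepts on $k$ points. A set of positions that sums to the unit vector at $x$, padded with zeros, is a near miss at $x$. So each $x\notin G_T(0)$ is assigned to at least $\gamma N$ positions. This gives $N\,W(k)\ge(k-W(k))\gamma N$, and the first claim follows.

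For the converse, choose $T$ with $|T|\le m$ and $W(T)\ge\gamma m$, and identify concepts with their restrictions to $T$. An *$x$-edge* is a set of at most $q$ concepts that sum to the unit vector at $x$. The concepts occurring an odd number of times in a near miss at $x$ form an $x$-edge.

Minimize $\max_f\sum_xw(f,x)$ subject to $w\ge0$ and $\sum_{f\in E}w(f,x)\ge1$ for every $x$-edge $E$. By Lemma 1(a) the optimum is at least $\gamma m/q$. Linear programming duality gives a distribution $\mu$ on concepts and weights $y_{x,E}\ge0$ such that
$$\sum_{E\ni f}y_{x,E}\le\mu(f)\ \text{ for all }x,f,\qquad\sum_{x,E}y_{x,E}\ge\gamma m/q.$$
Each total $Y_x=\sum_Ey_{x,E}$ is at most 1. Hence at least $\gamma m/(2q)$ points have $Y_x\ge\gamma/(2q)$. Keep only these coordinates, and list each concept $f$ exactly $\lceil N\mu(f)\rceil$ times. The list has length at most $2N$.

For a kept $x$, take a maximal family of disjoint sets of positions, each a copy of an $x$-edge, and let $\nu$ be its size. By maximality, the concepts with no unused copy meet every $x$-edge. Their total weight under $\mu$ is at most $q\nu/N$, so $Y_x\le q\nu/N$. Thus $\nu\ge\gamma N/(2q^2)$, as required. ■(Theorem 12)

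There are binary linear codes with three queries, constant $\gamma$ and length $\exp(k^{o(1)})$ (Efremenko 2012). So some classes of $2^n$ concepts over $\{0,1\}^n$ need superpolynomially many examples, at a constant $\epsilon$, for a direct algorithm to respect the assertion $f_1\oplus f_2=f_3$.

For such classes $d,d^*\le n$, so Theorems 6 and 12 give an equivalence as well. For fixed $q$, the cost of a direct algorithm for parity can be $2^{\Omega(n)}$ at some constant $\epsilon$, for infinitely many $n$, if and only if there is an infinite family of binary linear $q$-query locally decodable codes of polynomial length.

Several questions remain. Our characterizations leave gaps polynomial in $q$, $d$ and $d^*$, and they do not address running time. The storage bound of Theorem 2 also weakens as the sample grows. Theorem 4 removes this weakness for boxes, but we do not know the optimal storage for a general class when examples are unlimited.

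In conclusion, we have shown that the cost of reasoning with independently learned concepts is governed, for every class and every formula, by the witness number. It is at most the VC dimension for the inclusions that Kearns treated. For slightly richer assertions, or for slightly richer classes, it can be nearly as large as the sample.

## References

L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM J. on Computing*, 33(1):137–166, 2003.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4):702–732, 2004.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4):929–965, 1989.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC*, 2016.

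B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. on Computing*, 41(6):1694–1703, 2012.

E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of STOC*, 2002.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

Y. Freund, Y. Mansour, and R. E. Schapire. Generalization bounds for averaged classifiers. *Annals of Statistics*, 32(4):1698–1722, 2004.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combinatorial Theory A*, 69(2):217–232, 1995.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

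M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *Proceedings of STOC*, 2022.

D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. In *Proceedings of COLT*, 2019.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *Proceedings of STOC*, 2000.

M. J. Kearns. Oblivious PAC learning of concept hierarchies. In *Proceedings of AAAI*, 1992.

L. G. Valiant. A theory of the learnable. *Comm. ACM*, 27(11):1134–1142, 1984.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
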